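# Symmetric markets consolidate in logarithmic time when adaptive traders have long memory and high intensity of choice

Claude

*Autonomous unpublished manuscript*

## Abstract

Traders who learn where to trade can divide their loyalty between markets or gather at one of them. For the double auction model of Alorić and Sollich, simulations suggested that fragmentation eventually ends but is strongly metastable, with a lifetime roughly proportional to the number of traders $N$. We analyse the exact $N$-trader dynamics for two oppositely biased markets and two mirror-image groups of traders. For sufficiently high intensity of choice, sufficiently long memory and large $N$, chosen in this order, we prove that every stationary distribution is consolidated. An initially indifferent population does fragment, but only for a time of order $\log N$. The ensuing monopoly lasts for a time at least exponential in $N$. We also prove that, at any intensity of choice, an evenly split and strongly fragmented steady state is unstable when memory is long enough. The main tool is an inequality between the spread of traders' preferences and their response to market conditions, which holds without stationarity.

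## I. Introduction

When two trading venues are equally attractive overall, it is not obvious that either should win. Equilibrium theory allows both outcomes. Pagano [3] shows how the search for liquidity concentrates trade, while Ellison *et al.* [4] show that competition among traders on the same side can keep several auctions open. Learning models are one way to select among such outcomes. Alós-Ferrer and Kirchsteiger [5], for example, determine which institutions survive when traders follow behavioural rules of thumb.

Alorić *et al.* [2] introduced a model in which traders observe only their own returns. Identical traders then develop lasting loyalties to different markets, much as in the models of Weisbuch *et al.* [6] and Moran *et al.* [7]. Alorić and Sollich [1] mapped the steady states of this model in a Fokker–Planck approximation and found that fragmented and consolidated states coexist when memory is long. Related steady state analyses cover other learning rules [8] and three markets [9].

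Steady state equations do not say which state is reached or how long it lasts. In the simulations of [1], the population first fragments and later consolidates. The delay grew approximately linearly with $N$ over the sizes examined. The authors described fragmentation as strongly metastable and left its $N$-dependence unanalysed.

We settle both questions for the symmetric setting of [1], at high intensity of choice and long memory. Consolidation is indeed the long-time state. The lifetime of fragmentation, however, is of order $\log N$, as for escape from an unstable equilibrium [10].

The mechanism has two parts. First, each group leans towards the market whose price favours it, so favoured orders are in excess at both markets. The excess has the same size at both, and it therefore matters less at the larger market. Second, a fragmented population with long memory responds very strongly to such an advantage. We prove this through an inequality in the spirit of Russo's approximate zero-one law [11]. It holds under arbitrarily changing market conditions, which lets us follow the dynamics far from any steady state.

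Section II gives the model and the results. Section III studies one trader, Section IV the coupled groups, and Section V the lifetime of fragmentation. Technical estimates are proved in the appendices.

## II. Model

***Trading strategies.*** There are two groups of $N/2$ traders. In each round a trader of group 1 buys with probability $p\in(1/2,1)$ and otherwise sells. In group 2 the buying probability is $1-p$. Bids $b\sim\mathcal N(1,1)$ and asks $a\sim\mathcal N(0,1)$ are drawn independently.

***Market mechanism.*** Market $m=\pm1$ sets the price $\langle a\rangle+\theta_m(\langle b\rangle-\langle a\rangle)$ from the average orders it receives. Here $\theta_+=\theta\in(0,1/2)$ and $\theta_-=1-\theta$. Bids above the price and asks below it are valid, and as many of them as possible are paired, uniformly at random. A market lacking buyers or sellers makes no trades. The score $S$ of an executed order is its distance from the price. All other orders score zero.

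***Learning.*** A trader with attraction difference $\Delta_t$ chooses market $m_t=m$ with probability $\sigma(m\Delta_t)$ and then updates:
$$
\Delta_{t+1}=\alpha\Delta_t+r\,m_tS_t,\qquad \alpha=1-r,\qquad \sigma(x)=\frac1{1+e^{-\beta x}} .
$$
Thus $\beta$ is the intensity of choice and $1/r$ is the memory length.

***Order parameters.*** Market $+$ favours buyers, and we call it the home market of group 1. Market $-$ is the home market of group 2. Put $X=\Delta$ in group 1 and $X=-\Delta$ in group 2. Let $u$ and $v$ be the averages of $\sigma(X)$ over groups 1 and 2, and set
$$
\mu=u-v,\qquad y=u+v-1 .
$$
The expected share of market $+$ is $(1+\mu)/2$, while $y$ measures how far the groups lean towards home. A state is *regular* if the population average of $|\Delta|$ is at most 2.

***Large population limit.*** Per member of a group, the expected numbers of favoured orders at the two home markets are
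$$
B_1=pu+(1-p)(1-v),\qquad B_2=pv+(1-p)(1-u).
$$
The ratios $z_g$ of unfavoured to favoured orders lie in $[z_{\min},1/z_{\min}]$, where $z_{\min}=(1-p)/p$. They satisfy
$$
z_g=1-\frac{(2p-1)y}{B_g},\qquad z_1-z_2=\frac{(2p-1)\,y\mu}{B_1B_2}. \tag{1}
$$

Let $Q_F>Q_U$ be the probabilities that $\mathcal N(1-\theta,1)$ and $\mathcal N(\theta,1)$ are positive. Let $\chi_F,\chi_U$ be these laws conditioned to be positive. As $N\to\infty$, a trader who is on the favoured side with probability $q$ has positive scores with the sub-probability law
$$
\rho_q(z)=\min(Q_F,Q_Uz)\,\big[q\chi_F+(1-q)\chi_U/z\big].
$$
Write $E(z,z')=(\rho_p(z),\rho_{1-p}(z'))$ for the score laws at home and away. The two groups face the *environments* $E^1=E(z_1,z_2)$ and $E^2=E(z_2,z_1)$. An *even steady state* is a law $\pi$ for $X$ that is invariant in the environment generated by $u=v=\pi(\sigma)$.

***Results.*** Constants $c,C$ and the notation $O(\cdot)$ depend only on the fixed parameters $p,\theta$. A subscript $\beta$ allows dependence on $\beta$, and a subscript $r$ allows dependence on both $\beta$ and $r$.

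**Theorem 1.** *There is $\beta_0$, and for every $\beta\ge\beta_0$ there is $r_0>0$, such that the following hold for $0<r\le r_0$ and all sufficiently large even $N$.*

*(a) Start from any regular state and let $t\ge0$. With probability at least $1-2e^{-c_rt/\log N}-e^{-c_rN}$, there is a market $m$ such that*
$$
m\mu_s\ge1-3/\beta\qquad\text{for all } s\in[t,\,t+e^{c_rN}].
$$

*(b) Every stationary distribution gives probability at least $1-e^{-c_rN}$ to $\{|\mu|\ge1-3/\beta\}$.*

*(c) Start with all attractions zero. With probability tending to one as $N\to\infty$, we have $|\mu_t|\le N^{-1/4}$ for all $t\le c_r\log N$. Moreover, for $C_r\le t\le c_r\log N$, each group has a fraction at least $c$ with $\Delta\ge c$ and a fraction at least $c$ with $\Delta\le-c$.*

Strong fragmentation in [1] means that separate peaks keep positive weight as $r\to0$. In particular, $\operatorname{Var}_\pi\sigma$ stays bounded away from zero. This alone forces instability.

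**Theorem 2.** *Fix any $\beta>0$ and $\delta>0$, and let $r$ be sufficiently small. Let $\pi$ be an even steady state with $\operatorname{Var}_\pi\sigma\ge\delta$, and draw the initial values of $X$ independently from $\pi$. For all large even $N$, with probability at least $c_r$, the pair $(u_t,v_t)$ leaves the $c_r$-neighbourhood of its steady value within $C_r\log N$ rounds.*

Below, $r$ is always small given $\beta$, and $N$ is large given $r$. We write $\mathrm{neg}$ for any quantity bounded by $e^{-c_\beta/r}$.

## III. Single trader in changing market conditions

In an environment $E=(\rho_+,\rho_-)$, a trader at $x$ picks $m$ with probability $\sigma(mx)$ and moves to $\alpha x+rmS$. The score $S$ has law $\rho_m$ on $(0,\infty)$ and is otherwise zero. We admit all measures
$$
\rho_m=a_m\chi_F+b_m\chi_U,\qquad a_m,\ b_m,\ 1-a_m-b_m\ge c_0 .
$$
The constant $c_0$ is small enough that every $E(z,z')$ is interior to this convex set. Distances $|E-E'|$ refer to the four coefficients. The mirror image of $E$ is $\widetilde E=(\rho_-,\rho_+)$.

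Let $P_E$ be the transition kernel. For a sequence of environments put
$$
P_{s,t}=P_{E_s}\cdots P_{E_{t-1}},\qquad \psi_{s,t}=P_{s,t}\sigma .
$$
Estimates involving such sequences are uniform over them.

### A. Fragmentation forces a large response

Bars denote tail functions. Monotone likelihood ratios and log-concavity give
$$
\bar\chi_U\le\bar\chi_F,\qquad \bar\rho_m\le\bar\chi_F,\qquad \bar\chi_F(S+S')\le\bar\chi_F(S)\bar\chi_F(S'), \tag{2}
$$
with the first inequality strict on $(0,\infty)$. For Lipschitz $\phi$,
$$
P_E\phi(x)=\phi(\alpha x)+r\sum_m m\,\sigma(mx)\int_0^\infty\phi'(\alpha x+rmS)\bar\rho_m(S)\,dS, \tag{3}
$$
$$
(P_E\phi)'(x)=\alpha P_E(\phi')(x)+r\sigma'(x)\sum_m\int_0^\infty\phi'(\alpha x+rmS)\bar\rho_m(S)\,dS. \tag{4}
$$
In particular, $P_E$ preserves increasing functions.

Write $E\succeq_\delta E'$ if $m(\bar\rho_m-\bar\rho'_m)\ge\delta\bar\chi_F$ for both $m$, and define
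$$
J\phi(x)=r\sum_m\sigma(mx)\int_0^\infty\phi'(\alpha x+rmS)\bar\chi_F(S)\,dS .
$$
For increasing $\phi$, Eq. (3) gives $|(P_E-P_{E'})\phi|\le C|E-E'|J\phi$. It also gives $(P_E-P_{E'})\phi\ge\delta J\phi$ when $E\succeq_\delta E'$. From Eq. (1) and the formula for $\rho_q$,
$$
E^1\succeq_{cy\mu}E^2\ \ \text{if } y,\mu\ge0,\qquad
E^1\succeq_{c|y|}\widetilde{E^2}\ \ \text{if } y\le0,\qquad
|E^1-E^2|\le C|\mu| . \tag{5}
$$

The following estimates are proved in Appendix A.

**Lemma 1.** *For every $\beta$ there is $\lambda=\lambda(\beta,r)<1$ such that:*

*(a) If $\phi:\mathbb R\to[0,1]$ is increasing and Lipschitz, then $(P_{s,t}\phi)'$ has $L^\infty$ and $L^2$ norms at most $C_r(\phi)\lambda^{t-s}$.*

*(b) $\psi_{s,t}'(x)\ge(c_0\alpha)^{t-s}\sigma'(x)$.*

*(c) $\psi_{s,t}(x+r)-\psi_{s,t}(x)\le\omega:=C_\beta r^{1/5}$.*

Part (c) says that one trade has little influence on any later choice. If that choice is nevertheless uncertain, the total influence of all trades must be large.

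**Lemma 2.** *For any initial law and any $s<t$,*
$$
\operatorname{Var}\sigma(X_t)\le\operatorname{Var}\psi_{s,t}(X_s)+C\omega\sum_{j=s}^{t-1}\mathbb E\,J\psi_{j+1,t}(X_j).
$$

*Proof.* The process $\psi_{j,t}(X_j)$ is a martingale ending at $\sigma(X_t)$. Given $X_j=x$, put
$$
I_m(S)=|\psi_{j+1,t}(\alpha x+rmS)-\psi_{j+1,t}(\alpha x)|.
$$
The conditional variance of the next increment is at most $\sum_m\sigma(mx)\int I_m^2\,d\rho_m$. The function $I_m$ is increasing and gains at most $\omega$ on any unit interval. By (2),
$$
\int I_m^2\,d\rho_m=2\iint_{S<S'}\bar\rho_m(S')\,dI_m(S')\,dI_m(S)
\le2\omega\int\sum_{i\ge0}\bar\chi_F(S+i)\,dI_m(S)\le C\omega\int\bar\chi_F\,dI_m .
$$
So the conditional variance is at most $C\omega J\psi_{j+1,t}(x)$. Now sum over $j$. ∎

We use Lemma 2 as follows. Suppose one sequence of environments dominates another in the order $\succeq_0$ at all times, and in the order $\succeq_\delta$ on $[s,t)$. Interpolate linearly from the lower sequence to the higher, with parameter $\ell\in[0,1]$ and a fixed initial law. Let $U(\ell)=\mathbb E^\ell\sigma(X_t)$. Differentiating the product of kernels gives $U'\ge0$ and
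$$
U'(\ell)\ge\frac{c\delta}{\omega}\Big[\operatorname{Var}^\ell\sigma(X_t)-\operatorname{Var}^\ell\psi^\ell_{s,t}(X_s)\Big]. \tag{6}
$$
The prefactor $1/\omega$ diverges as $r\to0$.

### B. Loyalty at high intensity of choice

Let $x_0=\frac{c_0}8\int S\,d\chi_F$, and define
$$
\mathcal W_\pm=\{\pm x\ge2x_0\},\qquad \epsilon=\beta e^{-\beta x_0},\qquad n=4\lceil r^{-3}\rceil .
$$
Put $w(x)=1+|x|$ and $\|\gamma\|_w=\int w\,d|\gamma|$. Over $n$ rounds, a trader settles in one of the wells $\mathcal W_\pm$ and forgets almost everything else. The precise statement is proved in Appendix A.

**Lemma 3.** *Let $\beta$ be large.*

*(a) From $\mathcal W_m$, the trader keeps $mX\ge x_0$ for $2n$ rounds, except with probability $\mathrm{neg}$.*

*(b) From any starting point, $|X_t|\ge3x_0$ at any given time at least $n/2$ rounds later, except with probability $\mathrm{neg}$.*

*(c) For $x,x'$ in the same well and $t-s\le2n$,*
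$$
|\psi_{s,t}(x)-\psi_{s,t}(x')|\le\epsilon(1-r/2)^{t-s}|x-x'|+\mathrm{neg}.
$$

*(d) Let $h_s(x)=\mathbb P(X_{s+n/2}>0\mid X_s=x)$ and $\zeta_s^\pm=\delta_{\pm3x_0}P_{s+n/2,s+n}$. Then*
$$
\big\|\delta_xP_{s,s+n}-h_s(x)\zeta_s^+-(1-h_s(x))\zeta_s^-\big\|_w\le\mathrm{neg}\cdot w(x).
$$

*(e) For $t\ge s+n$ there are numbers $G_{s,t}\in[2^{-(t-s)/n},1]$ such that every signed measure $\gamma$ of total mass zero satisfies*
$$
\gamma(\psi_{s,t})=G_{s,t}\big[\gamma(h_s)+O(\mathrm{neg})\|\gamma\|_w\big].
$$
*If $t\le s+2n$, then $G_{s,t}\ge1-\epsilon$.*

By (b), after $n$ rounds the mean $U=\mathbb E\sigma(X_t)$ satisfies
$$
\operatorname{Var}\sigma(X_t)=U(1-U)-\mathbb E[\sigma(1-\sigma)]\ge U(1-U)-\epsilon. \tag{7}
$$

### C. Free energy

Fix an environment $E$, and let $Y_x=mS-x$ be the increment from $x$ divided by $r$. The function
$$
H(x,k)=\mathbb E\int_0^{Y_x}e^{kb}\,db
$$
increases strictly from $-\infty$ to $+\infty$ in $k$. Let $k_E(x)$ be its root, and put $V_E(x)=\int_0^xk_E$. This is the usual large deviation potential of a jump process [12]. Expanding $H$ to first order in $k$ gives the Fokker–Planck free energy of [1].

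Call $E$ *attracting* if all global minimisers of $V_E$ are positive. The next lemma is proved in Appendix B.

**Lemma 4.** *(a) For every $\beta$, if $E_r\to E$ as $r\to0$, the invariant law of $P_{E_r}$ concentrates on the global minimisers of $V_E$.*

*(b) For every $\beta$ and $z\ge1$, the environment $E(z,z)$ is attracting.*

*(c) For large $\beta$, every environment within $\beta^{-3/2}$ of $E(1,1)$ is attracting.*

*(d) A fixed environment in which $\rho_+$ has more mass than $\rho_-$ is attracting for large $\beta$.*

*For large $\beta$, all minimisers satisfy $|x|\ge4x_0$.*

Let $\beta$ be large and let $E^*$ be attracting and independent of $r$. If $E_j\succeq_0E^*$ for $s\le j<t$, then
$$
\psi_{s,t}\ge1-\epsilon\quad\text{on }\mathcal W_+ . \tag{8}
$$
By monotonicity it suffices to check this for the constant sequence $E^*$. For $t-s\le n$ it follows from Lemma 3(a). For longer times, note that the invariant law is concentrated in $\mathcal W_+$. By Lemma 3(d), a trader starting at $2x_0$ is within $o(1)$ of that law in total variation after $n$ rounds, and hence at all later times.

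## IV. Two group population

### A. Finite $N$

Let $\hat\nu_t^g$ be the empirical law of $X$ in group $g$. Let $E_t^g$ be the environments computed from the realised values $u_t,v_t$. The noise in round $t$ and its size are
$$
\xi_t^g=\hat\nu_{t+1}^g-\hat\nu_t^gP_{E_t^g},\qquad
\Xi_t=\sum_g\sup\{|\xi_t^g(\phi)|:\|\phi'\|_\infty\le1,\ \|\phi'\|_2\le1\}.
$$

**Lemma 5.** *Given a regular state at time $t$, we have $\mathbb E\,\Xi_t\le C_r/\sqrt N$. For each fixed $\delta>0$, $\mathbb P(\Xi_t>\delta)$ is exponentially small in $N$. These bounds hold uniformly if the mean bid at market $+$ is raised by $\vartheta\in[0,1]$ and the kernels are adjusted accordingly.*

*After a regular start, the state at any given time is regular with probability at least $1-e^{-cN}$. The same holds under any stationary distribution.*

The proof is in Appendix C.

Define *test laws* $\nu_t^g=\hat\nu_0^gP_{0,t}^g$ using the realised environments, and put $\bar u_t=\nu_t^1(\sigma)$ and $\bar v_t=\nu^2_t(\sigma)$. Telescoping gives the pathwise identity
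$$
(\hat\nu_t^g-\nu_t^g)(\phi)=\sum_{s<t}\xi_s^g(P^g_{s+1,t}\phi). \tag{9}
$$
By Lemma 1(a),
$$
|u_t-\bar u_t|+|v_t-\bar v_t|\le e_t:=C_r\sum_{s<t}\lambda^{t-s}\Xi_s. \tag{10}
$$
Because Section III is uniform over environment sequences, it does not matter that the realised sequence depends on the noise.

A path is *quiet* up to $T$ if its states are regular and $\Xi_s\le c_r$ for all $s<T$, with $c_r$ chosen so that $e_t\le\epsilon$. By Lemma 5, a path from a regular state is quiet for an exponentially long time, except with exponentially small probability.

After a regular start, all test laws have first absolute moment at most 4. Using Lemma 1(a), fix $L=L(\beta,r)\ge n$ such that, for every law $\nu$ with this moment bound,
$$
\int|\psi_{s,t}-\psi_{s,t}(0)|\,d\nu\le\epsilon\qquad\text{whenever }t-s\ge L. \tag{11}
$$

### B. Flow of the order parameters

Let $\beta$ be large, and set $\kappa=1/\beta$ and $\eta=\beta^{-3}$, so that $\epsilon\ll\eta\ll\kappa$. Consider a path that is quiet up to $T$, at times in $[n,T]$. Lemma 3 gives $u_t=\nu_t^1(\mathcal W_+)+O(\epsilon)$ and $u_{t+1}=u_t+O(\epsilon)$, and likewise for $v$.

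Say that $u$ *rises* on $[s,t]$ if $u_t\ge u_s-O(\epsilon)$, and *falls* if $u_t\le u_s+O(\epsilon)$. Each argument below joins a bounded number of intervals, so these errors and single rounds at the endpoints are harmless.

**Lemma 6.** *There is $c_1\in(0,1)$ such that the following hold, where the conditions on $y,\mu,u,v$ apply throughout $[s,t]$.*

1. *If $|y|\le2\eta$ and $|\mu|\le1-\kappa$, then $u$ and $v$ rise, and $t-s<L$.*
2. *If $1-u\le c_1v$, then $v$ falls, and $v_t=O(\epsilon)$ if $t-s\ge L$.*
3. *If $y\le-\eta$, then $u$ and $v$ rise, and $t-s<L$.*
4. *If $y,\mu\ge\eta$, and at the final time $u_t\le1-\eta$, then $u$ rises, $v$ falls, and $t-s<L$.*

*The rules also hold with the groups exchanged.*

*Proof.* By (8) and (11), if a group's environments dominate a fixed attracting one, its home share rises and reaches $1-O(\epsilon)$ after $L$ rounds.

In rule 1 we have $B_g\ge(1-p)\kappa$, so $|z_g-1|\le C\beta^{-2}$. Both groups' environments therefore dominate a fixed environment within $C\beta^{-2}$ of $E(1,1)$. This is attracting by Lemma 4(c). A duration of $L$ would force $y$ close to 1, which is excluded.

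For rule 2, in $E(z_{\min},z_{\min})$ the probability of trading away exceeds that at home by $Q_U(2p-1)(1-z_{\min})>0$. Fix $z_*\in(z_{\min},1)$ such that the excess is still positive in $E(z_*,z_{\min})$. The condition $z_2\le z_*$ has the form $1-u\le c_1v$, and it implies $E(z_*,z_{\min})\succeq_0E^2$. Apply Lemma 4(d) to the mirror image.

Rules 3 and 4 follow from a comparison. Suppose that on $[s,t)$ one environment sequence dominates another in the order $\succeq_\delta$, with $\delta>0$ depending only on $\beta$. Let $U_j$ and $\check U_j$ be the means of $\sigma$ for test laws driven by the higher and lower sequences. Then at least one of the following holds:

- $U_t\ge1-O(\epsilon)$;
- $\check U_t\le O(\epsilon)$;
- $U$ rises, $\check U$ falls, and $t-s<L$.

If $t-s<n$, Lemma 3(a) gives the third case. Otherwise let $\psi^\pm$ and $\check\psi^\pm$ be the values of the two functions $\psi_{s,t}$ at $\pm3x_0$. By Lemma 3(d),
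$$
U_t=U_s\psi^++(1-U_s)\psi^-+O(\epsilon),
$$
and similarly for $\check U_t$. Apply (6) and (7) to each of the point starts $\pm3x_0$. Since $c\delta\epsilon/\omega>1$, for each sign we have $\psi^\pm\ge1-3\epsilon$ or $\check\psi^\pm\le3\epsilon$.

If $\psi^-\ge1-3\epsilon$ we are in the first case, and if $\check\psi^+\le3\epsilon$ we are in the second. Otherwise $\psi^+\ge1-3\epsilon$ and $\check\psi^-\le3\epsilon$. This gives the third case when $t-s<L$, and the first by (11) when $t-s\ge L$.

By (5), the comparison applies to $(U,\check U)=(\bar u,1-\bar v)$ in rule 3 and to $(\bar u,\bar v)$ in rule 4. In rule 3 the first two cases are excluded by $u,v\le1-\eta$. In rule 4 they are excluded by $u_t\le1-\eta$ and $v\ge y\ge\eta$. ∎

Put $c_2=c_1/4$, and call a state *central* if
$$
|\mu|\le3\eta,\qquad \eta\le y\le1-c_2 .
$$
In a central state, $u,v\in[1/3,\,1-c_2/3]$.

**Proposition 7.** *Let $\beta$ be large. There is $t_1=t_1(\beta,r)\ge n$ such that on every path that is quiet up to $T$:*

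*(a) If $m\mu_t>1-\kappa$ at some time $t\ge n$, then $m\mu\ge1-3\kappa$ on $[t,T]$.*

*(b) If $|\mu|\le1-\kappa$ on $[n,T]$, then the path is central on $[t_1,T-t_1]$.*

*Proof.* We first treat two regions within $\{|\mu|\le1-\kappa\}$.

*Region I: $y\le2\eta$.* Rule 3 applies until $y$ first exceeds $-\eta$. From then on rule 1 applies and prevents a return to $-2\eta$. Thus $u$ and $v$ rise during any stay in this region, and the stay lasts at most $2L+2$ rounds. In particular, once $y>2\eta$, it remains at least $\eta$ for as long as $|\mu|\le1-\kappa$.

*Region II: $y,\mu\ge\eta$.* Split a stay $[s,t]$ at the last time when $u\le1-\eta$. Rule 4 applies to the first part. In the second part, $1-u<\eta$ and $v\ge\kappa-\eta$, so rule 2 applies. Either part may be empty. The stay lasts at most $2L+2$ rounds, and
$$
v_t\le v_s+O(\epsilon),\qquad u_t\ge\min(u_s,1-\eta)-O(\epsilon). \tag{12}
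$$

For (a), take $m=+$. Suppose an excursion below $1-\kappa$ reaches $1-3\kappa$, and stop it when it first does so. At its start, $u\ge1-\kappa-O(\epsilon)$ and $v\le\kappa+O(\epsilon)$. It consists of a possible stay in region I followed by a possible stay in region II. During the first, $u$ rises and $v=1+y-u\le\kappa+3\eta$. During the second, (12) holds. Hence $\mu\ge1-2\kappa-4\eta$ throughout, a contradiction.

For (b), region I shows that $y\ge\eta$ after a bounded time. If $y\ge1-2c_2$, rule 2 applies to both groups. So after a bounded time we also have $y\le1-c_2$ permanently. If then $\mu\ge3\eta$, Eq. (12) keeps the path in region II, where it cannot stay for more than $2L+2$ rounds. The case $\mu\le-3\eta$ is symmetric. ∎

## V. Dynamics

### A. Growth of a lead

It remains to show that the path cannot stay central for long. Put $\gamma_t=\nu_t^1-\nu_t^2$. For a starting time $s$ and $t\ge s$, split the lead into feedback and forcing:
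$$
\mu_t=\Phi_t+f_t,\qquad
\Phi_t=\nu_s^2(\psi^1_{s,t}-\psi^2_{s,t}),\qquad
f_t=\gamma_s(\psi_{s,t}^1)+\mu_t-(\bar u_t-\bar v_t). \tag{13}
$$

On a quiet central stretch, the feedback has two properties:

- **Positivity.** If $\mu\ge0$ on $[s,t)$, then $\Phi_t\ge0$.
- **Gain.** If also $t\ge s+L$ and $\mu\ge M>0$ on $[t-L,t)$, then $\Phi_t\ge6M$.

Positivity follows from (5). For the gain, interpolate from $E^2$ to $E^1$, so that $U(0)=\bar v_t$ and $U(1)=\bar v_t+\Phi_t$. Apply (6) on $[t-L,t)$. While $|U-U(0)|\le18\eta$, Eqs. (7) and (11) bound the bracket below by a constant. Hence $U'\ge c\eta M/\omega\ge6M$ in that range. Since $M\le3\eta$, the claim follows. Both properties also hold with all signs reversed.

Let $\Lambda=2^{1/L}$.

**Lemma 8.** *Suppose positivity and gain hold on $[s,T]$, and let $s\le s'\le T$. Assume that $\mu\ge0$ on $[s,s')$ and that, for some $M>0$ and all $t\in[s',T]$,*
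$$
f_t\ge M\ \ \text{if } t\le s'+L,\qquad f_t\ge-M\Lambda^{t-s'}\ \ \text{if } t>s'+L. \tag{14}
$$
*Then $M\le2\Lambda^{s'-T}$.*

*Proof.* We show by induction that $\mu_t\ge\frac M2\Lambda^{t-s'}$. For $t\le s'+L$, positivity gives $\mu_t\ge M$. For later $t$, the gain gives $\mu_t\ge(\frac64-1)M\Lambda^{t-s'}$. Finally, $\mu_T\le1$. ∎

A lead that keeps changing sign might escape Lemma 8. The next lemma excludes this: on a long central stretch, the two test laws must agree to within the noise.

**Lemma 9.** *Let $\beta$ be large. Suppose the path is quiet up to $T$ and central on $[t_1,T]$. Put*
$$
s_j=t_1+jn,\qquad e_j^*=\Lambda^{s_j-T}+\sum_{t=s_j}^T\Lambda^{s_j-t}e_t .
$$
*If $s_{j+2}\le T$, then*
$$
\|\gamma_{s_j}\|_w\le C_r\Big(2^{-j}+\sum_{i=1}^j2^{i-j}e_i^*\Big).
$$

*Proof.* Let $I_j=[s_j,s_{j+1}]$, and define
$$
M_j=\max_{I_j}|\mu|,\qquad d_j=\|\gamma_{s_j}\|_w,\qquad D_j=M_j+r^4d_j,\qquad Z_j=\gamma_{s_{j-1}}(h^1_{s_{j-1}}).
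$$
For $t\in I_j$, use (13) with $s=s_{j-1}$. Telescoping and (5) give
$$
|\Phi_t|\le C\sum_{i=s}^{t-1}|\mu_i|\,\nu_i^2(J\psi^1_{i+1,t}).
$$
By Lemma 3(b,c), the last factor is at most $Cr\epsilon(1-r/2)^{t-i-1}+\mathrm{neg}$. Together with Lemma 3(e), this yields
$$
|\mu_t-Z_j|\le C\epsilon(|Z_j|+M_{j-1}+M_j)+\mathrm{neg}\cdot d_{j-1}+2e_j^*.
$$
Telescoping the laws and using Lemma 3(d) gives
$$
d_j\le C|Z_j|+\mathrm{neg}\cdot d_{j-1}+CnM_{j-1}.
$$
The first of these two bounds implies $|Z_j|\le C(M_j+D_{j-1}+e_j^*)$. Since $\epsilon$ and $r^4n$ are small, we obtain
$$
\max_{t\in I_j}|\mu_t-Z_j|+r^4d_j\le\tfrac1{200}(M_j+D_{j-1})+Ce_j^*. \tag{15}
$$

Suppose that $M_j\ge D_{j-1}/4$ and $M_j\ge K_re_j^*$, where $K_r$ is a large constant. The right side of (15) is then at most $M_j/20$. So $\mu$ has one sign on $I_j$, say positive, with $\mu\ge0.9M_j$ there. Also $D_j\le1.05M_j$.

The next block shares the endpoint $s_{j+1}$, and $e^*_{j+1}\le2e_j^*$. Applying (15) to that block gives first $M_{j+1}\le2M_j$ and then $Z_{j+1}\ge0.8M_j$. Now use (13) with $s=s_j$. For $t\ge s_{j+1}$, Lemma 3(e) gives
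$$
f_t\ge\tfrac12\,2^{-(t-s_j)/n}M_j-\Lambda^{t-s_j}e_j^*.
$$
For large $K_r$, Lemma 8 applies with $s'=s_{j+1}$ and $M=2^{-3-L/n}M_j$. It gives $M\le4e_j^*$, which is impossible if $K_r$ is large enough.

Hence $M_j\le D_{j-1}/4+K_re_j^*$. By (15), $D_j\le D_{j-1}/2+C_re_j^*$. Iterate from $D_0\le C$. ∎

### B. A lead created by chance

**Lemma 10.** *Let $\beta$ be arbitrary, and fix $A$ and $L$. Suppose the state at time $t_0$ is regular and $\|\gamma_{t_0}\|_w+e_{t_0}\le A/\sqrt N$. Put*
$$
s=s'=t_0+1,\qquad T=s+L\lceil\log_2N\rceil .
$$
*With conditional probability at least $c_r(A,L)$, condition (14) holds for some $M\ge N^{-1/2}$.*

*Proof.* In round $t_0$ only, raise the mean of the bids at market $+$ by $\vartheta=b/\sqrt N$, where $b$ is a constant chosen below. Call the resulting law $\widetilde{\mathbb P}$. Its likelihood ratio has second moment at most $e^{b^2}$. By Cauchy–Schwarz, every event $\mathcal A$ satisfies
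$$
\mathbb P(\mathcal A)\ge e^{-b^2}\,\widetilde{\mathbb P}(\mathcal A)^2 .
$$

The limiting price at that market becomes $\theta(1+\vartheta)$. The means of the Gaussians defining $\chi_F$ and $\chi_U$ are therefore both multiplied by $1+\vartheta$. Both score laws increase stochastically, and both trading probabilities increase by at least $c\vartheta$. So every trader's score tail at market $+$ increases by at least $c\vartheta\bar\chi_F$.

Split $\xi_{t_0}^g$ into this change of kernel and the remaining noise. The change pushes $X$ up in group 1 and down in group 2. By (3) and (9), it contributes a nonnegative amount to $f_t$ for every $t\ge s$. At least half of group 1 has $|X|\le8$, so by Lemma 1(b) the contribution is at least $c_rb/\sqrt N$ for $t\le s+L$.

Let $\widetilde\Xi_j$ be the size of the remaining noise. By Lemma 5 and Markov's inequality, with $\widetilde{\mathbb P}$-probability at least $1/2$,
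$$
\sum_{j=t_0}^{T-1}\Lambda^{t_0-j}\widetilde\Xi_j\le C_r/\sqrt N,
$$
where $C_r$ does not depend on $b$. Also $\|\gamma_s\|_w\le CA/\sqrt N$, and the noise before round $t_0$ contributes at most $e_{t_0}$. All other contributions to $f_t$ are thus bounded in absolute value by $C_r'\Lambda^{t-s}/\sqrt N$, with $C_r'\ge1$ independent of $b$. Take $M=C_r'/\sqrt N$ and choose $b$ with $c_rb\ge3C_r'$. ∎

### C. Lifetime of the fragmented state

*Proof of Theorem 1.* Start from a regular state. Put $j=\lceil\log_2N\rceil$, $t_0=s_j$ and $T=t_0+1+Lj$. Let $\mathcal S$ be the event that $|\mu_t|>1-\kappa$ for some $t\in[n,T+t_1]$. We first show that $\mathbb P(\mathcal S)\ge c_r$.

The path is quiet up to $T+t_1$ with probability $1-o(1)$. If it is quiet and $\mathcal S$ fails, it is central on $[t_1,T]$ by Proposition 7(b). Lemmas 9 and 5 then give
$$
\mathbb E\big[\|\gamma_{t_0}\|_w+e_{t_0};\ \text{quiet},\ \mathcal S^c\big]\le C_r/\sqrt N .
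$$
For a large constant $A$, the hypothesis of Lemma 10 therefore holds with probability at least $\mathbb P(\mathcal S^c)-1/4$. This hypothesis depends only on the history up to $t_0$.

On a quiet path outside $\mathcal S$, the event in Lemma 10 is impossible, because Lemma 8 would give $N^{-1/2}\le2/N$. Hence
$$
\mathbb P(\mathcal S)\ge c_r\big(\mathbb P(\mathcal S^c)-1/4\big)-o(1),
$$
which bounds $\mathbb P(\mathcal S)$ below by a positive constant, uniformly over regular starts.

Repeat this attempt on consecutive intervals of length $T+t_1\le C_r\log N$. By the Markov property, the probability that the states remain regular and all attempts completed by time $t$ fail is at most $2e^{-c_rt/\log N}$. After a success, Proposition 7(a) preserves consolidation for as long as the path is quiet. This proves (a) for $t\le e^{c_rN}$.

For larger $t$, restart at time $t-\lfloor e^{c_rN}\rfloor$, when the state is regular with probability $1-e^{-cN}$, and decrease $c_r$ if necessary. Part (b) follows by applying (a) to a stationary initial law and letting $t\to\infty$.

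For (c), the two initial laws coincide. Telescoping, Lemma 1(a) and (5) give
$$
|\mu_t|\le C_r\sum_{s<t}\lambda^{t-s}|\mu_s|+e_t .
$$
So $|\mu_t|\le C_r^{\,t}\sum_{s<t}\Xi_s$. With probability tending to one, $\sum_{s\le\log N}\Xi_s\le N^{-1/3}$. Then $|\mu_t|\le N^{-1/4}$ up to time $2c_r\log N$, for a suitably small $c_r$.

By Proposition 7(b), the path is central on $[t_1,c_r\log N]$. There, each test law gives mass at least $c_2/4$ to each well. Apply (9) to the two increasing ramps from 0 to 1 on $[x_0,2x_0]$ and on $[-2x_0,-x_0]$. It follows that each empirical law gives mass at least $c_2/5$ to both $\{X\ge x_0\}$ and $\{X\le-x_0\}$. ∎

### D. Arbitrary intensity of choice

*Proof of Theorem 2.* For small $r$, every even steady state has $y\ge c_\beta>0$. Otherwise there is a sequence with $r\to0$, $y\to y_\infty\le0$ and $z_1=z_2\to z\ge1$. Lemma 4(a,b) then gives $\liminf\pi(\sigma)>1/2$, contradicting $y=2\pi(\sigma)-1$.

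Start both test laws from $\pi$. The initial sampling error is one more noise term of order $N^{-1/2}$ in (9) and (10). The initial state is regular with probability tending to one, since $\int|x|\,d\pi\le\int S\,d\chi_F<2$. Choose $L$ so that (11) holds with $\delta/4$ in place of $\epsilon$.

Suppose $(u_t,v_t)$ stays within $c_r$ of its steady value. For small enough $c_r$ we have $y_t\ge c_\beta/2$, and all interpolated environments are close to the steady one. Telescoping with Lemma 1(a), applied to $\sigma$ and $\sigma^2$, gives $\operatorname{Var}^\ell\sigma(X_t)\ge\delta/2$ at all times. The bracket in (6) is therefore at least $\delta/4$. As $\omega\to0$, positivity and gain hold for small $r$.

With probability at least $1/2$, the hypothesis of Lemma 10 holds at $t_0=0$ for a suitable $A$. On the event in that lemma, Lemma 8 forces the path to leave the neighbourhood by time $1+L\lceil\log_2N\rceil$. ∎

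## VI. Discussion & Conclusions

At high intensity of choice and long memory, the two kinds of state found in [1] play very different roles. Consolidation is reached from every regular state and persists for an exponentially long time. Fragmentation lasts only while a chance lead of order $N^{-1/2}$ is being amplified. In this regime, linear growth of its lifetime cannot continue to large $N$.

The instability is tied to the low returns of fragmented populations observed in [1]. For $y\ge0$, the number of trades in the large population limit is proportional to
$$
B_1z_1+B_2z_2=1-(2p-1)y .
$$
The average return is therefore below that of random choice by the fraction $(2p-1)y$. By Eq. (1), this same factor converts a lead in market share into better execution at the leading market.

Our results take $N$ large at fixed $\beta$ and $r$. The coefficient of $\log N$ can be very large, because individual loyalties change slowly. The thresholds $\beta_0$ and $r_0$ are not explicit, and we do not claim that they cover the particular values simulated in [1]. At moderate $\beta$, Theorem 2 proves instability but does not identify the final state, which may be one of the partially fragmented states of [1]. With three or more markets the attraction difference is no longer one-dimensional, and our monotonicity argument would need a replacement.

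## Appendix A: Details of the single trader dynamics

**Proof of Lemma 1.** We use the following form of Harris' theorem [13]. Suppose $P|x|\le\alpha|x|+b$ with $\alpha<1$. Suppose also that, for some $R>2b/(1-\alpha)$, all the laws $P(x,\cdot)$ with $|x|\le R$ dominate a common measure of positive mass. Then $P$ strictly contracts differences of probability measures in a norm equivalent to $\|\cdot\|_w$. The norm and the contraction factor depend only on these constants.

Our kernels satisfy these conditions uniformly, with $b=Cr$ and a multiple of Lebesgue measure on $[R+1,R+2]$. Hence each has a unique invariant law, and
$$
|P_{s,t}\phi(x)-P_{s,t}\phi(0)|\le C_r\lambda^{t-s}w(x).
$$
Since $\sigma'w$ is bounded, (4) gives
$$
\|(P_{s,t}\phi)'\|_\infty\le\alpha\|(P_{s+1,t}\phi)'\|_\infty+C_r\lambda^{t-s}.
$$
This proves the $L^\infty$ bound after increasing $\lambda$. The derivative is nonnegative with integral at most one, so the $L^2$ bound follows on replacing $\lambda$ by $\sqrt\lambda$.

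Part (b) follows from (4) by keeping only the event of no trade.

For (c), put $j=\lceil r^{-2/5}\rceil$. If $t-s\le j$, then (4) gives $\psi'_{s,t}\le\beta(1+C\beta r)^j\le C_\beta$, which suffices.

Otherwise consider traders starting from $x$ and from $x+r$. For each of the first $j$ steps $i=0,\dots,j-1$, replace their choice probabilities by $\sigma(\alpha^ix)$. This changes each path law by at most $C\beta rj^2$ in total variation. The two endpoints become $\alpha^jx+rY$ and $\alpha^jx+r(Y+\alpha^j)$, where $Y$ is a sum of $j$ independent variables.

Each summand has a component of mass at least $c$ that is uniform on an interval of length at least $1/2$. A sum of $j'$ such uniform variables has a unimodal density bounded by $C/\sqrt{j'}$. Conditioning on which summands use this component shows that a shift by at most one changes the law of $Y$ by at most $C/\sqrt j$. Both errors are at most $C_\beta r^{1/5}$. ∎

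**Proof of Lemma 3.** Let $R_m=\int S\,d\rho_m\ge8x_0$. The drift is
$$
F(x)=\mathbb EY_x=\sigma(x)R_+-\sigma(-x)R_--x .
$$
For a suitable constant $A$ and large $\beta$,
$$
\operatorname{sgn}(x)F\ge c\ \text{ on }\ \tfrac A\beta\le|x|\le4x_0,\qquad
F'>0\ \text{ on }\ |x|\le\tfrac{2A}\beta,\qquad
F'<0\ \text{ on }\ |x|\ge x_0. \tag{16}
$$

*(a)* For a small constant $b$, the function $\varphi(x)=e^{-bx/r}$ satisfies
$$
P_E\varphi\le(1-c)\varphi+C\varphi(4x_0)\qquad\text{on }x\ge A/\beta .
$$
By optional stopping, the probability of passing from $x$ to below $x'\in[A/\beta,x)$ within $2n$ rounds is at most $[\varphi(x)+Cn\varphi(4x_0)]/\varphi(x')$. This proves (a). Iterating the same inequality for the chain killed below $A/\beta$ shows more: from $x\ge2A/\beta$, the trader is above $3x_0$ at any given time between $n/4$ and $n$ rounds later, except with probability $\mathrm{neg}$. The negative side is symmetric.

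*(b)* It remains to leave the core $|x|<2A/\beta$. Run two independent copies from the same point, and let $D$ be their difference. While both are in the core, $F'>0$ gives
$$
\mathbb E[D_{t+1}^2\mid\text{past}]\ge D_t^2+cr^2 .
$$
Stop at the first exit or after $\lceil r^{-2}\rceil$ rounds. Gaussian score tails give $\mathbb ED^2\le C/\beta^2+Cr^2\log(1/r)$ at that time. For large $\beta$, both copies therefore survive with probability at most $1/4$, and so one copy survives with probability at most $1/2$. Iterating, the core is left within $n/4$ rounds except with probability $\mathrm{neg}$.

*(c)* Couple the market choices maximally, and use the same score when they agree. While both traders have $mX\ge x_0$, their choices differ with probability at most $\epsilon|D|$. Their expected distance thus contracts by the factor $\alpha+Cr\epsilon\le1-r/2$ in each round. Now use (a) and the bound $\sigma'\le\epsilon$ in this region.

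*(d)* After $n/2$ rounds the trader is in a well, except with probability $\mathrm{neg}$. Couple it as in (c), for $n/4$ rounds, to a trader started at the corresponding point $\pm3x_0$. Outside an event of probability $\mathrm{neg}$, the expected distance is then at most $\mathrm{neg}\cdot w(x)$.

During the last $n/4$ rounds, couple choices until the first trade, and then couple the new positions maximally. The score densities have bounded variation, so this fails with probability at most $C_\beta|D|/r+(1-c_0)^{n/4}$. The total failure probability is at most $\mathrm{neg}\cdot w(x)$. Each endpoint is bounded in absolute value by $\alpha^n|x|$ plus a variable of bounded second moment. Cauchy–Schwarz now gives the weighted bound.

*(e)* Put
$$
G_{s,t}=(\zeta_s^+-\zeta_s^-)(\psi_{s+n,t}),\qquad [\phi]=\sup_x\frac{|\phi(x)-\phi(0)|}{w(x)} .
$$
By (d), the formula in (e) follows from $[\psi_{s+n,t}]\le2G_{s,t}$. We prove this by induction on $t-s$.

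The laws $\zeta_s^\pm$ lie in $\mathcal W_\pm$ up to mass $\mathrm{neg}$. For $t\le s+2n$, part (a) therefore gives $G_{s,t}\ge1-\epsilon$, while $[\psi_{s+n,t}]\le1$. For larger $t$, part (d) and the induction hypothesis give
$$
\psi_{s+n,t}=\text{const}+G_{s+n,t}\big(h_{s+n}+O(\mathrm{neg})\,w\big).
$$
By (a), $h_{s+n}$ is within $\mathrm{neg}$ of 1 on $\mathcal W_+$ and of 0 on $\mathcal W_-$. Hence
$$
G_{s,t}=(1+O(\mathrm{neg}))G_{s+n,t},\qquad [\psi_{s+n,t}]\le(1+\mathrm{neg})G_{s+n,t}.
$$
This closes the induction and also gives the lower bound on $G_{s,t}$. ∎

## Appendix B: Details of the free energy

We prove Lemma 4. Put $K=1+\int S\,d\chi_F$. The sign of $k_E$ is opposite to that of $F$, so all minimisers of $V_E$ lie in $(-K,K)$. For large $\beta$, Eq. (16) shows that $V_E$ has exactly two local minima $x_\pm$, with $\pm x_\pm\ge4x_0$.

***Concentration (a).*** Under the invariant law $\pi_r$, the variable $|X|$ is stochastically dominated by $r\sum_j\alpha^jS_j$ with independent $S_j\sim\chi_F$. Thus $\pi_r(|X|>K)\to0$.

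Fix a global minimiser $x_*$ and a small $\delta>0$. On $(-\infty,x_*]$ choose a function $W$ with $W(x_*)=0$ and a continuous derivative $W'\ge k_E+\delta$, bounded by $C_\beta$. Require equality on $[-K,x_*]$, and $W'=\delta$ below $-K-1$. Define the bounded function
$$
\Psi(x)=\int_{-\infty}^{\min(x,x_*)}e^{W(b)/r}\,db .
$$
For $x\le x_*-\delta$,
$$
\frac{(P_{E_r}\Psi-\Psi)(x)}{r\,e^{W(x)/r}}=\mathbb E\int_0^{Y_x}e^{[W(x+rb)-W(x)]/r}\,\mathbf 1_{\{x+rb\le x_*\}}\,db .
$$
As $r\to0$, the right side tends to $H(x,W'(x))>0$, uniformly on compact sets. For $x\le-K-2$ we have $Y_x\ge K-S$. Replacing $Y_x$ by $K-S$ gives a lower bound that is uniformly at least $\mathbb E(K-S)-o(1)>0$.

For $x>x_*-\delta$, the next position is at least $x_*-\delta-r(K+1+S)$. So $P_{E_r}\Psi-\Psi\ge-C_\beta e^{C_\beta\delta/r}$ there. Since $\pi_r(P_{E_r}\Psi-\Psi)=0$,
$$
\limsup_{r\to0}\ r\log\int_{[-K,\,x_*-\delta]}e^{W/r}\,d\pi_r\le C_\beta\delta .
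$$
On this interval $W=V_E-\min V_E+O(\delta)$. The same argument applies to the right of $x_*$. Letting $\delta\to0$ proves (a).

***Preference for the better price (b).*** For $E=E(z,z)$ with $z\ge1$, we have $\bar\rho_+-\bar\rho_-\ge c(\bar\chi_F-\bar\chi_U)$. Therefore
$$
H_E(x,k)-H_{\widetilde E}(x,k)=\sum_m\sigma(mx)\int_0^\infty e^{k(mS-x)}(\bar\rho_+-\bar\rho_-)(S)\,dS>0, \tag{17}
$$
and so $k_E<k_{\widetilde E}$. Since $V_{\widetilde E}(x)=V_E(-x)$, it follows that $V_E(x)<V_E(-x)$ for all $x>0$. Also $F(0)>0$, so zero is not a minimiser.

***Robustness (c).*** At the root $k=k_E(x)$ we have $\mathbb Ee^{kY_x}=1$. Keeping only the event of no trade gives the first bound below. Keeping only trades in the direction of $k$, and using $\int e^{|k|S}d\chi_F\ge e^{k^2/2}$, gives the second:
$$
|kx|\le C\ \ \text{if } kx\le0,\qquad k^2\le C(1+\beta|x|)\ \ \text{if } |x|\le K. \tag{18}
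$$

Take $E=E(1,1)$. On $[x_0,2x_0]$, both $k_E$ and $k_{\widetilde E}$ are bounded uniformly in $\beta$. For such $x$ and bounded $k$, the difference (17) is at least $c$, while $\partial_kH\le C$. So $k_{\widetilde E}-k_E\ge c$ there, and
$$
V_E(-x)-V_E(x)\ge c\qquad\text{for }x\ge2x_0 .
$$

Now consider any environment and $|x|\le K$. At the root,
$$
\partial_kH=\mathbb E\int_0^1bY_x^2e^{bkY_x}\,db\ge\frac c{1+k^2},\qquad
|\partial_EH|\le C\,\mathbb E\left|\frac{e^{kY_x}-1}k\right|\le C .
$$
The second estimate uses that all mixture coefficients are at least $c_0$. For $|k|\ge1$ it also uses $\mathbb Ee^{kY_x}=1$. By (18), $|\partial_Ek_E|\le C\beta$. A change of environment of size $\beta^{-3/2}$ thus changes $V_E$ on $[-K,K]$ by $O(\beta^{-1/2})$. It cannot make $x_-$ a global minimiser.

***Preference for more frequent trading (d).*** Let $|\rho_m|$ be the mass of $\rho_m$, and put
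$$
x_1=\Big(\frac{\log\beta}\beta\Big)^{1/3},\qquad x_2=\frac1{\log\beta}.
$$
By (18), the intervals $[0,x_1]$ and $[x_2,x_+]$ contribute $o(\log\beta)$ to $V_E(x_+)$. For fixed $b>0$, uniformly on $[x_1,x_2]$,
$$
\mathbb Ee^{-bY_x/x}\to e^b(1-|\rho_+|)\qquad(\beta\to\infty).
$$
Indeed, positive home scores contribute $o(1)$, and the away market contributes at most $2\exp(b-\beta x+b/x+b^2/2x^2)\to0$. Monotonicity of $H$ now gives $xk_E(x)\to\log(1-|\rho_+|)$ uniformly on this interval. Integrating, and treating the other side in the same way, we find
$$
V_E(x_\pm)=\tfrac13\log\beta\,\big[\log(1-|\rho_\pm|)+o(1)\big].
$$
This proves (d). ∎

## Appendix C: Finite population estimates

We prove Lemma 5. In a regular state, at least half the traders have $|\Delta|\le4$. Each of the four classes of orders, specified by market and side, thus has expected size at least $c_\beta N$.

Realise the random matching by giving each order an independent uniform priority in $[0,1]$. Within each class, the valid orders with priority up to a cut-off are executed. Compare this with an ideal round that uses the same choices, orders and priorities, but the limiting prices and cut-offs.

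In the ideal round, traders move independently with the kernels $P_{E^g}$. The error in each empirical distribution function is an average of independent centred elements of $L^2(\mathbb R)$. Their norms are at most $\sqrt{rS_i}+C$. The expected norm of the error is therefore at most $C/\sqrt N$. By Bernstein's inequality in Hilbert space, a deviation of fixed size is exponentially unlikely. This controls all $\phi$ with $\|\phi'\|_2\le1$.

Let $D$ be the largest difference between the actual and ideal prices and cut-offs, with $D=\infty$ if a class has no valid orders. We use Hoeffding's inequality for the class sizes and Gaussian tails for the average orders. We use the Dvoretzky–Kiefer–Wolfowitz inequality for the orders in each class and for the priorities of its valid orders. Together they give
$$
\mathbb P(D>\delta)\le Ce^{-c_\beta N\delta^2}\qquad(0<\delta\le1).
$$
For an order with limit price $o_i$, the actual and ideal scores differ by at most
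$$
D+(1+|o_i|)\,\mathbf 1\{\text{its priority is within }D\text{ of the ideal cut-off}\}.
$$
Given the orders, the empirical distribution function of the priorities, weighted by $1+|o_i|$, has a linear mean. By symmetrisation and bounded differences, its maximal deviation $D'$ is sub-Gaussian on the scale $N^{-1}\big(\sum_i(1+|o_i|)^2\big)^{1/2}$.

Outside an exponentially unlikely event, $D\le1$ and $\sum_i(1+|o_i|)^2\le CN$. The average score discrepancy is then at most $C(D+D')$. On the exceptional event, use Cauchy–Schwarz and the fact that the total score in either round is at most $\sum_i(1+|o_i|)$. This controls the difference between the two rounds for all $\phi$ with $\|\phi'\|_\infty\le1$. All these estimates are uniform under a shift $\vartheta\in[0,1]$ of the mean bid.

Finally, each actual trade yields a total score equal to bid minus ask. The average score in a round is therefore at most $N^{-1}\sum_i(1+|Z_i|)$, with independent standard normal $Z_i$. This variable has mean below 1.8. The population average of $|\Delta_t|$ is bounded by a convex combination of its initial value, with weight $\alpha^t$, and these variables. Jensen's inequality and a Chernoff bound give regularity with probability $1-e^{-cN}$, uniformly in $t$. Letting $t\to\infty$ gives the same bound for stationary distributions. Such distributions exist because the chain is Feller and its first moment stays bounded. ∎
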